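\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\bE{\mathbb{E}}\def\bP{\mathbb{P}}\def\bR{\mathbb{R}}
\def\cA{\mathcal{A}}\def\cC{\mathcal{C}}\def\cF{\mathcal{F}}
\def\cJ{\mathcal{J}}\def\cN{\mathcal{N}}\def\cO{\mathcal{O}}\def\cP{\mathcal{P}}
\def\mV{\mathsf{V}}\def\ev{\mathrm{e}}\def\od{\mathrm{o}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Power variations are complete invariants\\ for SPDEs observed at finitely many points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
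\maketitle

{\footnotesize
\noindent\textsc{Abstract}: We consider one dimensional parabolic SPDEs with variable diffusivity, nonlinear transport and multiplicative space-time white noise. The solution is recorded during a finite time by finitely many point sensors, which may move and may respond nonlinearly. We determine all that such data can identify. For any two models, the laws of the records are equivalent on the set of paths along which the models predict the same quartic variation and the same signed cubic variation, and they are singular off this set. For sensors that report the solution itself, the only invariant is $\sigma^4/\theta$ at the sensors, where $\theta$ is the diffusivity and $\sigma$ the volatility. In particular, no finite array of sensors can consistently distinguish the stochastic Burgers equation from the stochastic heat equation. The proof couples the two equations by an adapted rotation of the noise into its mirror image about each sensor. For additive noise we also show that the optimal rate for estimating a nonlinear transport coefficient from $M$ equally spaced sensors is $M^{-1/2}$.

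\smallskip
\noindent\textsc{Keywords}: statistics for SPDEs, power variation, identifiability, equivalence of measures, coupling, stochastic Burgers equation, KPZ equation.

\smallskip
\noindent\textsc{MSC2020}: 60H15, 60G30, 62M40.
\par}

\section{Introduction}
Consider the stochastic partial differential equation (SPDE)
\begin{equation}\label{eq:main}
\partial_t u=\theta(t,x)\,\partial_x^2u+\partial_x\big[A(t,x,u)\big]+f(t,x,u)+\sigma(t,x,u)\,\xi
\end{equation}
in one space dimension, where $\xi$ is a space-time white noise. The diffusivity $\theta$, the flux $A$, the reaction term $f$ and the volatility $\sigma$ are unknown. The solution is measured at high frequency in time, but only at a few locations.

The basic statistic for such data is the quartic variation in time \cite{PT,Sw}. For the linear heat equation, Cialenco and Huang \cite{CH} write the record of one sensor as a smooth perturbation of an explicit Gaussian process. They deduce that $\sigma^4/\theta$ can be estimated from this record alone, and they add a spatial snapshot in order to separate $\theta$ from $\sigma$. Their aim is to find how little has to be observed. Limit theorems for variations are now available in many other settings, including multiplicative noise and Burgers type equations; see for instance \cite{BT,Ch1,Ch2,COT}.

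These results show what can be estimated by a particular statistic. They leave open whether another statistic could extract more from the same record. For a nondegenerate diffusion, Girsanov's theorem answers this question: the quadratic variation determines the null sets of the law. For \eqref{eq:main}, Girsanov's theorem only allows one to change $f$ \cite{Al}. The other answers that we know of concern Gaussian fields. Mueller and Tribe \cite{MT} compare linear equations on different domains. The closest result is due to Hildebrandt and Trabs \cite[Proposition~2.3]{HT}. For a parametric family of stationary linear equations, they prove that a single constant determines the null sets of the record of one sensor, although the whole field also identifies the diffusivity and the transport coefficient. For nonlinear equations, increments of the record have been approximated by Gaussian increments \cite{KSXZ,Das,HL}, but the errors are too rough to be removed by a change of measure.

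In this paper we answer the question for the whole class \eqref{eq:main} with smooth $\theta$, $A$ and $\sigma$. The main results are the following.
\begin{itemize}
\item We find the Lebesgue decomposition of the laws of the records of any two models. It is given by the quartic and the signed cubic variation (Theorem~\ref{th:main}).
\item If the sensors report $u$ itself, two models with the same state space have equivalent laws if and only if $\sigma^4/\theta$ is the same at the sensors. The flux, the domain, the initial condition and the coefficients away from the sensors play no role.
\item For the KPZ equation, the sensors identify exactly two combinations of the three parameters.
\item For additive noise and $M$ equally spaced sensors, the optimal rate for the coefficient of the flux is $M^{-1/2}$, even when the sensors are read continuously (Theorem~\ref{th:rate}).
\end{itemize}

A count explains the difficulty. At spatial scale $r$ a record has about $r^{-2}$ degrees of freedom. The flux, or the spatial derivative of a coefficient, perturbs each of them by a relative amount $r$. Removing this perturbation by a drift costs a fixed amount of entropy at every dyadic scale, so the total cost is infinite. Some perturbations of this size do make the laws singular (Remark~\ref{rem:sharp}). For smooth coefficients, however, the critical terms are odd under reflection about the sensor. We remove them by rotating the pair $(\xi(t,x),\xi(t,-x))$ through an adapted angle, which costs no entropy. With multiplicative noise the rotation creates new critical terms, so the angle has to be chosen by feedback. What remains is removed by a drift of finite energy.

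Steering one solution onto another by a Girsanov drift is a standard idea \cite{Ha1,ATW}. A related method gives absolute continuity at a fixed time for equations whose path laws are singular \cite{MRS}. We also use the dyadic splitting of the heat kernel from \cite{Ha2}. The rotation is what makes it possible to match two solutions during a whole time interval.

Section~\ref{sec:setup} describes the experiment. Section~\ref{sec:finite} contains the classification and the coupling, and Section~\ref{sec:array} treats a growing number of sensors. Two preliminary results are proved in the Appendix.

\section{Setup of the problem and preliminary results}\label{sec:setup}
Fix $0<c<T$. The domain $D$ is an open interval, possibly unbounded, a circle, or a finite disjoint union of these. The state space $\cO\subset\bR$ is an open interval. We assume that $\theta>0$ is smooth on $[0,T]\times D$, that $A$ and $\sigma>0$ are smooth on $[0,T]\times D\times\cO$, and that $f$ is continuous. The variable in $\cO$ is denoted by $w$.

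A solution is an adapted continuous $\cO$-valued field on $(0,T]\times D$ which satisfies \eqref{eq:main} in the weak sense of \cite{Wa}, for compactly supported test functions. It must also satisfy prescribed initial, boundary or growth conditions almost surely. These may be any conditions that are unaffected by modifying the field on a compact subset of $(0,T]\times D$. Our only global assumption is well-posedness.
\begin{itemize}
\item[(W)] On every stochastic basis carrying a white noise and an $\cF_0$-measurable initial datum with the prescribed law, there is a solution. Its law does not depend on the basis, and any solution up to a stopping time agrees with it up to that time.
\end{itemize}
This is the usual situation for Lipschitz coefficients \cite{Wa,Sh}, for Burgers type equations on a bounded interval \cite{Gy}, and for $\sigma(w)=w$ with positive data and $\cO=(0,\infty)$ \cite{Mu}.

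A \emph{model} consists of such an equation and $M$ sensors. Sensor $i$ has a smooth track $\gamma_i:[0,T]\to D$ and a response $\Phi_i$, which is an increasing smooth diffeomorphism of $\cO$ onto an interval $\cJ_i$. The tracks never meet. The observation is the record $Y=(Y_1,\dots,Y_M)$, where
\[
Y_i(t)=\Phi_i\big(u(t,\gamma_i(t))\big),\qquad t\in[c,T].
\]
Its law on $C([c,T];\bR^M)$ is denoted by $P$. Sampling scheme (A) of \cite{CH} consists of discrete samples of one such record, with $\gamma_1$ constant and $\Phi_1(w)=w$.

Define functions $q_i$ and $k_i$ on $[c,T]\times\cJ_i$ by
\begin{equation}\label{eq:qk}
q_i(t,\Phi_i(w))=\frac{3\,\Phi_i'(w)^4\sigma^4}{\pi\theta},\qquad
k_i(t,\Phi_i(w))=\Big(1-\frac3\pi\Big)\frac{\Phi_i'(w)^3\sigma^3\,\partial_w\sigma}{2\theta},
\end{equation}
where the coefficients are evaluated at $(t,\gamma_i(t),w)$. For the uniform partition $(t_j)$ of an interval $I$ into $n$ parts, put
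\[
\mV^p_n(X;I)=\sum_{j=1}^n\big(X(t_j)-X(t_{j-1})\big)^p .
\]
No absolute value is taken.

\begin{proposition}\label{prop:var}
For every closed interval $I\subset[c,T]$, in probability as $n\to\infty$,
\begin{equation}\label{eq:var}
\mV_n^4(Y_i;I)\to\int_Iq_i(t,Y_i(t))\,dt,\qquad
\mV_n^3(Y_i;I)\to\int_Ik_i(t,Y_i(t))\,dt .
\end{equation}
\end{proposition}
\noindent The proof is in the Appendix. The first limit extends \cite{PT}. The factor $1-3/\pi$ also appears in the short time third cumulant of the stationary KPZ equation \cite{KL}.

\paragraph{Charts.} Write $z=(t,x)$ and $L=\partial_t-\frac12\partial_x^2$. Near a track $\gamma$, take $\int_{\gamma(t)}^x(2\theta(t,x'))^{-1/2}dx'$ as the new space variable. Then \eqref{eq:main} becomes
\begin{equation}\label{eq:chart}
Lu=\partial_x[A(z,u)]+f(z,u)+\sigma(z,u)\,\xi
\end{equation}
on a strip around $\{x=0\}$, with a new white noise and new coefficients of the same regularity. The new volatility is $\sigma(2\theta)^{-1/4}$, and the additional first order terms are absorbed in $A$ and $f$. An increasing affine change of $u$ preserves the form \eqref{eq:chart}. We call the composition of these two changes a \emph{chart}. The strips of different sensors are taken disjoint, so their noises are independent.

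\paragraph{Sources.} Put $|z|=\max(|t|^{1/2},|x|)$. Balls $B(z,r)$ and the distance $d_N(z)$ to a set $N$ refer to this metric. Let $p_t$ be the centered Gaussian density of variance $t$, and let $G(t,x)=p_t(x)1_{t>0}$. The even and odd parts of a function or distribution $H$ under $x\mapsto-x$ are $H^\ev$ and $H^\od$. For $x>0$ we write $H_\pm(t,x)=H(t,\pm x)$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$.

Let $W$ be a vector of independent white noises on $\{x>0\}$. A \emph{source} is a random distribution $S=m\cdot\dot W+\partial_xF$, meaning that
\[
S(\psi)=\int_{x>0}\big[(\psi m)_++(\psi m)_-\big]\cdot dW-\int F\,\partial_x\psi\,dz .
\]
Here $m$ and $F$ are predictable, vanish outside a deterministic compact set, and have bounded moments of all orders. Note that $S^\ev=m^\ev\cdot\dot W+\partial_xF^\od$. For a given $p\ge2$, put
\[
[S]_r(z)=\sup_{z'\in B(z,r)}\big(r^{1/2}\|m(z')\|_p+r\|F(z')\|_p\big).
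\]
The next lemma solves $LE=S$, up to a function, with $E$ forced to vanish on a given set. Sums over $r$ run over dyadic numbers.

\begin{lemma}\label{lem:P}
Let $N\subset\bR^2$ be closed and invariant under $x\mapsto-x$, and let $\rho\le1$ be dyadic. There is a linear map $\cP_N$ from sources to predictable fields, which preserves parity and has the following properties. The constants depend only on $p$.
\begin{enumerate}[(a)]
\item $\|\cP_NS(z)\|_p\lesssim[S]_{\rho\wedge d_N(z)}(z)$. In particular, $\cP_NS=0$ on $N$.
\item $\|\cP_NS(z)-\cP_NS(z')\|_p\lesssim\sum_{r\le\rho}\big(1\wedge\frac{|z-z'|}{r}\big)\big([S]_r(z)+[S]_r(z')\big)$.
\item We have $L\cP_NS=S-g$ for a predictable function $g$ with
\[
\|g(z)\|_p\lesssim\rho^{-2}[S]_\rho(z)+\sum_{d_N(z)/5\le r\le\rho}r^{-2}[S]_r(z),
\]
provided that the right hand side belongs to $L^2(dz)$.
\end{enumerate}
\end{lemma}
\noindent The proof is in the Appendix. By (b) and Kolmogorov's criterion, we may take $\cP_NS$ continuous.

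\section{Time sampling at finitely many space points}\label{sec:finite}
Consider two models with the same number of sensors. The objects of the second model carry a tilde. Let $\cC$ be the set of continuous paths $Y$ such that, for all $i$ and all $t\in[c,T]$,
\[
Y_i(t)\in\cJ_i\cap\wt\cJ_i,\qquad
q_i(t,Y_i(t))=\wt q_i(t,Y_i(t)),\qquad k_i(t,Y_i(t))=\wt k_i(t,Y_i(t)).
\]

\begin{theorem}\label{th:main}
The restrictions of $P$ and $\wt P$ to $\cC$ are equivalent. Their restrictions to the complement of $\cC$ are mutually singular.
\end{theorem}

\begin{corollary}\label{cor:main}
The laws $P$ and $\wt P$ are equivalent if and only if $\cJ_i=\wt\cJ_i$, $q_i=\wt q_i$ and $k_i=\wt k_i$ for all $i$. If $\cO=\wt\cO$ and all responses are the identity, this holds if and only if
\[
\frac{\sigma^4(t,\gamma_i(t),w)}{\theta(t,\gamma_i(t))}
=\frac{\wt\sigma^4(t,\wt\gamma_i(t),w)}{\wt\theta(t,\wt\gamma_i(t))}
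\qquad\text{for all } i,\ t\in[c,T],\ w\in\cO .
\]
\end{corollary}

Convergence in probability is preserved by an equivalent change of measure. Hence, in any family of models, a parameter that admits a consistent estimator must be a function of $(\cJ_i,q_i,k_i)_{i\le M}$. This applies to every sampling frequency and every method of estimation.

\begin{example}
Let $\theta$ and $\sigma$ be constant, $\cO=\bR$ and $\Phi_i(w)=w$. Then, whatever $A$ and $f$ are, $P$ is equivalent to the law on $[c,T]$ of $M$ independent copies of $\sigma(\pi\theta)^{-1/4}B^{1/4}$. Here $B^H$ is a fractional Brownian motion with Hurst index $H$. Indeed, this process is the record at $x=0$ of the heat equation on $\bR$ started from $\sigma(2\theta)^{-1/2}$ times a two-sided Brownian motion, and we may take $\wt D$ to be $M$ copies of $\bR$. The choice $A(w)=\lambda w^2/2$ gives the stochastic Burgers equation. Thus there is no consistent test of $\lambda=0$ against any other value of $\lambda$.
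\end{example}

\begin{example}
For $\lambda>0$, the Cole--Hopf solution of the KPZ equation $\partial_th=\theta\partial_x^2h+\lambda(\partial_xh)^2+\sigma\xi$ is $h=(\theta/\lambda)\log u$, where $u$ solves the heat equation with volatility $\lambda\sigma u/\theta$. For the records of $h$, formula \eqref{eq:qk} gives
\[
q_i=\frac{3\sigma^4}{\pi\theta},\qquad \frac{k_i}{q_i}=\frac{\pi-3}{6}\cdot\frac\lambda\theta .
\]
Two such models have equivalent laws if they share $\sigma^4/\theta$ and $\lambda/\theta$, and singular laws otherwise.
\end{example}

The main step is a coupling. Fix a chart for each sensor of each model. In the $i$th charts, denote the state spaces by $\cO_i,\wt\cO_i$ and the volatilities by $\sigma_i,\wt\sigma_i$. Put $y_i(t)=u(t,0)$, $\wt y_i(t)=\wt u(t,0)$ and
\[
\Delta_i(t,w)=\sigma_i(t,0,w)-\wt\sigma_i(t,0,w).
\]
Let $\cA$ be the set of paths $y$ such that $y_i(t)\in\cO_i\cap\wt\cO_i$ and $\partial_w^j\Delta_i(t,y_i(t))=0$, for $j=0,1,2$, all $i$ and all $t\in[c,T]$.

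\begin{proposition}\label{prop:coupling}
The law of $y|_{[c,T]}$, restricted to $\cA$, is absolutely continuous with respect to the law of $\wt y|_{[c,T]}$.
\end{proposition}

\begin{proof}
Realize $(u,\xi)$ and $(\wt u,\wt\xi)$ independently on one stochastic basis. We modify $\wt u$ near each sensor, so that it agrees with $u$ on the track and still solves its own equation up to a square integrable drift. This is done in all charts at once, with common stopping times, and we drop the index $i$. Sources refer to $W=(\xi_+,\xi_-,\wt\xi_+,\wt\xi_-)$.

\medskip\noindent\emph{Step 1: localization.}
For small $\ell\in(0,1)$, put
\begin{gather*}
K=[c,T]\times\{0\},\qquad Q'=[c-\ell,T]\times[-\ell,\ell],\qquad Q=[c-2\ell,T]\times[-2\ell,2\ell],\\
N_0=\{t\le c-2\ell\}\cup\{|x|\ge2\ell\},\qquad N_1=N_0\cup K .
\end{gather*}
Write $d=d_K$ and $\kappa=9/20$. Take a number $n$ and compact intervals $I\subset\cO\cap\wt\cO$ and $\wt I\subset\wt\cO$ with $I\subset\wt I$. Let $\tau$ be the infimum of the times $t\le T$ for which one of the conditions
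\begin{equation}\label{eq:stop}
u\in I,\qquad \wt u\in\wt I,\qquad |u(z)-u(z')|\le n|z-z'|^\kappa,\qquad
|\Delta(s,u(s,x))|\le n\,d(s,x)^{3\kappa}
\end{equation}
fails on the part of $Q$ up to time $t$. As usual, $\inf\emptyset=\infty$.

A continuous solution of \eqref{eq:chart} is locally H\"older continuous of every order below $1/2$. To see this, multiply it by a cutoff, stop it, and apply Duhamel's formula and Kolmogorov's criterion. If $y\in\cA$, if $z=(s,x)$ is close to $K$, and if $z'$ is a nearest point of $K$, Taylor's formula gives
\[
\Delta(s,u(z))=O\big(|u(z)-u(z')|^3+d(z)^2\big).
\]
Hence, given $\varepsilon>0$, we can choose $\ell$, and then $I$, $\wt I$ and $n$, so that
\begin{equation}\label{eq:eps}
\bP(y\in\cA,\ \tau\le T)<\varepsilon .
\end{equation}
Below, pathwise identities and bounds hold for $t<\tau$, and their constants are deterministic.

Choose $\varepsilon_0>0$ such that the closed $2\varepsilon_0$-neighborhood of $\wt I$ lies in $\wt\cO$. Outside this neighborhood, modify $\wt\sigma$ and $\wt A$ so that they are smooth on $Q\times\bR$ and bounded with all derivatives, and so that $\inf\wt\sigma>0$. The modification is removed in Step 5.

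\medskip\noindent\emph{Step 2: a corrector for the flux.}
Put $b(t)=\partial_w(\wt A-A)(t,0,u(t,0))$. Let $\varrho$ be a smooth probability density with support in $(0,1)$. Let $\chi_1$ be a smooth cutoff on $\{t\le T\}$ which is even in $x$, equals one near $K$, and is supported in $Q'$. Define the odd adapted field
\begin{equation}\label{eq:mu}
\mu(t,x)=\chi_1(t,x)\,x\int_0^1\varrho(s)\,b(t-x^2s)\,ds .
\end{equation}
We take the support of $\chi_1$ so thin that $|\mu|\le1/2$ and $|\mu u^\od|\le\varepsilon_0$. Since $|b(t)-b(s)|\lesssim|t-s|^{\kappa/2}$, differentiating the mollifier gives
\begin{equation}\label{eq:mubounds}
|\mu|\lesssim|x|,\qquad|\mu_x|\lesssim1,\qquad|\mu_t|+|\mu_{xx}|\lesssim|x|^{\kappa-1},\qquad
|\mu_x-b|\lesssim|x|^\kappa\ \text{ near }K .
\end{equation}
We write $\sigma,A,f$ for the coefficients evaluated along $u$. Then $Lu^\od=(\sigma\xi)^\od+\partial_xA^\ev+f^\od$, and the product rule yields
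\begin{equation}\label{eq:corr}
L(-\mu u^\od)=-\mu(\sigma\xi)^\od+\partial_x\big(\mu_xu^\od-\mu A^\ev\big)
+\mu_xA^\ev-\mu f^\od-\big(\mu_t+\tfrac12\mu_{xx}\big)u^\od .
\end{equation}
There is no It\^o correction, because $\mu$ is smooth in time for $x\neq0$. The identity extends across $x=0$. Indeed, cutting off a test function on $|x|\le\delta$ produces errors that vanish with $\delta$, since $|\mu u^\od|\lesssim|x|^{1+\kappa}$ and $|\mu_xu^\od-\mu A^\ev|\lesssim|x|^\kappa$.

Let $0\le\chi\le1$ be smooth, equal to one near $Q'$ and to zero near $N_0$. Put
\[
v_0=\wt u+\chi(u-\wt u)-\mu u^\od .
\]
Then $v_0=u$ on $K$ and $v_0=\wt u$ near $N_0$. By \eqref{eq:mubounds} and \eqref{eq:corr},
\[
Lv_0=m_0\cdot\dot W+\partial_xF_0+f_0,
\]
where $m_0$ and $F_0$ are bounded on $Q$, and $|f_0|\lesssim|x|^{2\kappa-1}\in L^2(Q)$. Moreover,
\begin{align}
m_0\cdot\dot W&=\sigma\xi-\mu(\sigma\xi)^\od, & F_0&=A+\mu_xu^\od-\mu A^\ev &&\text{on }Q',\label{eq:inner}\\
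m_0\cdot\dot W&=\wt\sigma(z,\wt u)\,\wt\xi, & F_0&=\wt A(z,\wt u)&&\text{near }N_0.\label{eq:outer}
\end{align}

\medskip\noindent\emph{Step 3: the rotation and a fixed point.}
Let $E$ be a predictable field, and put $v=v_0+E$. At the points of $Q'$ with $x>0$ and $t<\tau$, define the vectors
\[
\alpha=\big((1-\mu)\sigma_+,\ (1+\mu)\sigma_-\big),\qquad
\beta=\big(\wt\sigma(t,x,v_+),\ \wt\sigma(t,-x,v_-)\big).
\]
Their entries are bounded above and away from zero. Let $R$ be the rotation of $\bR^2$ that maps $\alpha/|\alpha|$ to $\beta/|\beta|$. It is a Lipschitz function of $\beta$, and $|R-\mathrm{Id}|\lesssim|\alpha-\beta|$. Define
\begin{equation}\label{eq:eta}
(\eta_+,\eta_-)=R(\xi_+,\xi_-)\ \text{ on }Q'\cap\{t<\tau\},\qquad \eta=\wt\xi\ \text{ elsewhere}.
\end{equation}
The pair $(\eta_+,\eta_-)$ is obtained from $W$ by a predictable matrix with orthonormal rows. By L\'evy's characterization, $\eta$ is a white noise in the given filtration.

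Consider the source
\[
S=m\cdot\dot W+\partial_xF:=\wt\sigma(z,v)\,\eta-m_0\cdot\dot W+\partial_x\big[\wt A(z,v)-F_0\big],
\]
with $m$ and $F$ set to zero outside $Q\cap\{t<\tau\}$. These coefficients are bounded uniformly in $E$, and they are Lipschitz functions of $(E_+,E_-)$. By Lemma~\ref{lem:P}(a), the right hand side of
\begin{equation}\label{eq:fixed}
E=\cP_{N_1}S^\ev+\cP_{N_0}S^\od
\end{equation}
is Lipschitz in $E$, with constant $C\rho^{1/2}$, for the norm $\sup_z\|E(z)\|_2$. So \eqref{eq:fixed} has a solution for every small $\rho$. By parts (a) and (b) of the lemma, for all $p$ and uniformly in $\rho$,
\begin{equation}\label{eq:first}
\|E(z)\|_p\lesssim\rho^{1/2},\qquad\|E(z)-E(z')\|_p\lesssim|z-z'|^{1/2}.
\end{equation}
Kolmogorov's criterion shows that $\sup|E|\to0$ in probability as $\rho\to0$. We fix $\rho$ so small that, with probability at least $1-\varepsilon$, we have $\sup|E|<\varepsilon_0$ in every chart.

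Both terms of \eqref{eq:fixed} vanish on $N_0$. Both also vanish on $K$: the first because $K\subset N_1$, and the second because it is odd. Therefore
\begin{equation}\label{eq:match}
v=u\ \text{ on }K,\qquad v=\wt u\ \text{ on }N_0 .
\end{equation}

\medskip\noindent\emph{Step 4: the drift has finite energy.}
We check the hypothesis of Lemma~\ref{lem:P}(c) for both terms of \eqref{eq:fixed}. Moment bounds below hold for every $p$.

Near $N_0$, \eqref{eq:outer} gives $|m|+|F|\lesssim|E|$. Each application of Lemma~\ref{lem:P}(a) thus gains a factor $d_{N_0}^{1/2}$, and four applications give
\begin{equation}\label{eq:bdry}
\|m\|_p+\|F\|_p\lesssim d_{N_0}^{\,2}.
\end{equation}

Near $K$ we claim that
\begin{align}
|m|&\lesssim d+|E^\ev|+|E^\od|,\label{eq:m}\\
|m^\ev|&\lesssim d^{3\kappa}+|E^\ev|+d^\kappa|E^\od|+|E^\od|^2,\label{eq:me}\\
|F^\od|&\lesssim d^{2\kappa}+|E^\ev|+|E^\od|.\label{eq:Fo}
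\end{align}
The last condition in \eqref{eq:stop} gives $|\wt\sigma(z,v)-\sigma(z,u)|\lesssim d+|E|$. Together with $|\mu|\lesssim d$ and the bound on $R-\mathrm{Id}$, this proves \eqref{eq:m}.

For \eqref{eq:me}, let $x>0$. By \eqref{eq:inner}, the even part of $m_0\cdot\dot W$ is $\frac12\alpha\cdot(\xi_+,\xi_-)$. By \eqref{eq:eta}, the even part of $\wt\sigma(z,v)\eta$ is
\[
\tfrac12\,\beta\cdot R(\xi_+,\xi_-)=\tfrac12\,\frac{|\beta|}{|\alpha|}\,\alpha\cdot(\xi_+,\xi_-).
\]
Hence $|m^\ev|=\frac12\big||\beta|-|\alpha|\big|$. We compare the squares of the two lengths. Since $|\sigma_+-\sigma_-|\lesssim d^\kappa$,
\[
|\alpha|^2=\sigma_+^2+\sigma_-^2+O(d^{1+\kappa}).
\]
Put $H=\wt\sigma^2$ and $H_1=\sigma^2-\wt\sigma^2$, as functions of $(t,x,w)$. By \eqref{eq:stop},
\[
H_1(t,\pm x,u_\pm)=\pm x\,\partial_xH_1(t,0,u(t,0))+O(d^{3\kappa}+d^{1+\kappa}).
\]
The linear terms cancel in the sum, and $3\kappa<1+\kappa$. Therefore
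\[
|\alpha|^2=H(t,x,u_+)+H(t,-x,u_-)+O(d^{3\kappa}).
\]
Next, $v_\pm=u_\pm\pm E^\od+E^\ev+O(d^{1+\kappa})$. Taylor's formula gives
\[
|\beta|^2-|\alpha|^2=E^\od\big[\partial_wH(t,x,u_+)-\partial_wH(t,-x,u_-)\big]
+O\big(d^{3\kappa}+|E^\ev|+|E^\od|^2\big).
\]
The bracket is $O(d^\kappa)$, which proves \eqref{eq:me}.

For \eqref{eq:Fo}, write
\[
F=\big[\wt A(z,v)-\wt A(z,u)\big]+(\wt A-A)(z,u)-\mu_xu^\od+\mu A^\ev .
\]
The first and the last term are $O(d+|E|)$. The odd part of the second is $b\,u^\od+O(d^{2\kappa})$, and $(b-\mu_x)u^\od=O(d^{2\kappa})$ by \eqref{eq:mubounds}. This proves the claim.

We now improve the decay of $E$ at $K$. Since $E=0$ on $K$, \eqref{eq:first} gives $\|E\|_p\lesssim d^{1/2}$. By \eqref{eq:m} and the boundedness of $F$, it follows that $[S^\od]_r\lesssim r^{1/2}(r+d)^{1/2}$. Apply Lemma~\ref{lem:P}(b) to the points $(t,x)$ and $(t,0)$. Since $E^\od(t,0)=0$,
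\[
\|E^\od\|_p\lesssim\sum_{r\le d}(rd)^{1/2}+\sum_{d<r\le\rho}d\ \lesssim\ d^{3/4}.
\]
As $\kappa+3/4=6/5$, the bounds \eqref{eq:me} and \eqref{eq:Fo} become
\[
\|m^\ev\|_p\lesssim d^{6/5}+\|E^\ev\|_p,\qquad\|F^\od\|_p\lesssim d^{3/4}+\|E^\ev\|_p .
\]
Two applications of Lemma~\ref{lem:P}(a) improve $\|E^\ev\|_p\lesssim d^{1/2}$ first to $d$ and then to $d^{3/2}$. Consequently,
\begin{equation}\label{eq:final}
[S^\ev]_r(z)\lesssim r^{17/10}\qquad\text{for } d(z)/5\le r\le\rho .
\end{equation}
By \eqref{eq:bdry} and \eqref{eq:final}, the majorant in Lemma~\ref{lem:P}(c) is $O(1+d^{-3/10})$ for $\cP_{N_1}S^\ev$ and $O(1)$ for $\cP_{N_0}S^\od$. Both majorants have compact support, and $d\ge|x|$, so both are square integrable. We conclude that
\[
LE=S-g,\qquad\bE\int g^2\,dz<\infty .
\]
Outside $Q$, up to time $T$, both $E$ and $S$ vanish, and hence so does $g$.

\medskip\noindent\emph{Step 5: change of measure.}
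Before $\tau$, and as long as $|E|\le\varepsilon_0$, the field $v$ stays in the region where the coefficients were not modified. There it satisfies
\[
Lv=\partial_x[\wt A(z,v)]+\wt f(z,v)+\wt\sigma(z,v)(\eta+\upsilon),\qquad
\upsilon=1_Q\,\frac{f_0-g-\wt f(z,v)}{\wt\sigma(z,v)} .
\]
Let $\tau'$ be the first time at which $\tau$ occurs, or $|E|$ reaches $\varepsilon_0$, or $\int\upsilon^2dz$ reaches a level $n'$. If $n'$ is large, \eqref{eq:eps} gives $\bP(y\in\cA,\ \tau'\le T)<3\varepsilon$.

Return to the original coordinates of the second model, and put $(v,\eta)=(\wt u,\wt\xi)$ away from the charts. By Girsanov's theorem, $\eta+\upsilon1_{t\le\tau'}$ is a white noise under a measure $\bP'$ which is equivalent to $\bP$ and agrees with it on $\cF_0$. The field $v$ differs from $\wt u$ only on a compact set. Thus it is a solution up to $\tau'$, driven by this noise. By (W), it agrees up to $\tau'$ with a solution whose law under $\bP'$ is that of $\wt u$.

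Let $\Gamma$ be a null set for $\wt y|_{[c,T]}$. By \eqref{eq:match}, the event $\{y\in\Gamma,\ \tau'>T\}$ is null for $\bP'$, and hence for $\bP$. So $\bP(y\in\Gamma\cap\cA)<3\varepsilon$, where $\varepsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Choose a subsequence along which \eqref{eq:var} holds almost surely in both models, for all intervals with rational endpoints. Then $P$ is carried by the paths with values in $\prod\cJ_i$ that satisfy these relations for $(q_i,k_i)$. The analogous statement holds for $\wt P$. By continuity, a path in both sets belongs to $\cC$. This proves the singularity off $\cC$.

For the equivalence on $\cC$, it suffices by symmetry to prove that $1_\cC P\ll\wt P$. Since $q_i>0$, almost surely $Y_i$ is not smooth on any interval. The implicit function theorem then shows that, for every function $H$ which is smooth near the graph of $Y_i$,
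\begin{equation}\label{eq:rough}
H(t,Y_i(t))=0\ \text{ on }[c,T]\quad\Longrightarrow\quad\partial_YH(t,Y_i(t))=0\ \text{ on }[c,T].
\end{equation}

Work in charts and drop the index $i$. Put $\Psi=\Phi^{-1}$, and regard $s=\Phi'\sigma$ and $\nu=\partial_w\sigma$, taken at $x=0$, as functions of $(t,Y)$. Then
\[
q=\frac6\pi s^4,\qquad k=\Big(1-\frac3\pi\Big)s^3\nu,\qquad
\partial_Ys=\nu-s\,\frac{\Psi''}{\Psi'} .
\]
If $Y\in\cC$, then $s=\wt s$ and $\nu=\wt\nu$ along the path. By \eqref{eq:rough}, also $\partial_Ys=\partial_Y\wt s$ along the path. Hence $\Psi''/\Psi'=\wt\Psi''/\wt\Psi'$ on the range of $Y$, which is a nondegenerate interval. On this interval, $\wt\Psi$ is therefore an increasing affine function of $\Psi$. The affine map is determined by the values and derivatives of $\Psi$ and $\wt\Psi$ at any rational point of the range. So it belongs to a deterministic countable family.

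Include this map in the chart of the first model. Then $\Phi=\wt\Phi$ on the range of $y$. It follows that $Y=\wt\Phi(y)$, and $s=\wt s$ gives $\Delta(t,y(t))=0$. The argument for \eqref{eq:rough} applies to $y$ as well, and using it twice gives $y\in\cA$.

Thus, up to a null set, $\{Y\in\cC\}$ is covered by countably many events of the form
\[
\big\{y\in\cA,\ Y_i=\wt\Phi_i(y_i)\text{ for all }i\big\},
\]
each defined by a deterministic choice of charts. Proposition~\ref{prop:coupling} applies to each of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Theorem~\ref{th:main}, the laws are equivalent exactly when $P(\cC)=\wt P(\cC)=1$. The first assertion follows once we know that $Y_i(t_0)$ charges every open subinterval of $\cJ_i$, for $t_0\in(c,T]$.

Work in a chart, and let $I$ be a small open interval around $w_0\in\cO_i$. Consider $Lu=\sigma^\delta(t,u)\xi$ on $\bR$, started from the constant $w_0$. Take $\sigma^\delta$ smooth, positive, Lipschitz and bounded uniformly in $\delta$. Require that $\sigma^\delta=\sigma_i(t,0,w)$ on $[t_0-\delta,t_0]\times I$, and that $\sigma^\delta\le\delta$ for $t\le t_0-2\delta$. For small $\delta$, the path $u(\cdot,0)$ stays in $I$ during $[t_0-\delta,t_0]$ with positive probability. By Proposition~\ref{prop:coupling}, applied on this window, so does $y_i$.

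The second assertion holds because $k_i=\frac{\pi-3}{24}\,\partial_wq_i$ when $\Phi_i$ is the identity.
\end{proof}

\begin{remark}\label{rem:sharp}
The theorem fails for coefficients that are only Lipschitz in $x$. Let $y$ and $\wt y$ be the records at $x=0$ of $Lu=\sqrt{1+|x|}\,\xi$ and $L\wt u=\xi$ on $\bR$, started from zero. The two models have the same $q$ and $k$. Extending the noises to negative times adds independent smooth processes to the increments of these records on $[c,T]$. The first then has a spectral density proportional to
\[
\int_\bR(1+|x|)\,\frac{e^{-2|x|\sqrt{|\omega|}}}{2|\omega|}\,dx=\tfrac12|\omega|^{-3/2}+\tfrac14|\omega|^{-2},
\]
while for the second only the first term is present. We obtain the increments of $a_1B^{1/4}+a_2B^{1/2}$ and of $a_1B^{1/4}$, with $a_1,a_2>0$. A sum $a_1B^{H_1}+a_2B^{H_2}$ of independent processes with $H_1<H_2$ is equivalent to $a_1B^{H_1}$ only if $H_2-H_1>1/4$ \cite{vZ}. The law of $\wt y$ is quasi-invariant under smooth shifts, so $y$ and $\wt y$ cannot be equivalent. Being Gaussian, they are singular.
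\end{remark}

\section{Space-time sampling and estimation of the flux}\label{sec:array}
We now measure how fast the flux becomes visible as sensors are added. On the circle $\bR/\mathbb Z$, consider
\[
Lu=\lambda\,\partial_x[A_0(u)]+\xi,\qquad u(0,\cdot)=0,\qquad\lambda\in[-1,1].
\]
The function $A_0$ is known and smooth. Its derivative $a=A_0'$ is bounded and Lipschitz, and does not vanish identically on any interval. Put $h=1/M$, where $M\ge3$. Let $P^M_\lambda$ be the law of the records $u(\cdot,x_k)$ on $[c,T]$, where $x_k=kh$.

The estimator uses a test function that only sees the sensors. Let $\phi_0\ge0$ have integral one, be supported in $[-1,0]$, and belong to the Gevrey class of order $3/2$. For $\ell\ge1$, put $\phi=\phi_0(\cdot-\ell)$ and consider Tychonoff's series
\[
\psi(t,x)=1_{|x|\le1}\sum_{j\ge0}\frac{(-2)^j\phi^{(j)}(t)\,(1-|x|)^{2j+1}}{(2j+1)!}.
\]
This function is Lipschitz and has compact support, and $\int\psi\,dz=1$. With $L^*=-\partial_t-\frac12\partial_x^2$, the distribution $L^*\psi$ is a finite measure on the lines $x=0,\pm1$. Fix $\ell$ so large that
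\[
c_0:=\int\psi(t,x)\int_{-1}^1p_t(x-x')\,dx'\,dz=2(2\pi\ell)^{-1/2}+O(\ell^{-3/2})
\]
is positive. Put $t_n=c+n\ell h^2$. For $n\ge0$ with $t_{n+1}\le T$, define
\begin{gather*}
\psi_{nk}(t,x)=h^{-1}\psi\big((t-t_n)/h^2,(x-x_k)/h\big),\qquad Z_{nk}=\langle L^*\psi_{nk},u\rangle,\\
a_{nk}=a(u(t_n,x_k)),\qquad I_{nk}=u(t_n,x_{k+1})-u(t_n,x_{k-1}).
\end{gather*}
The variables $Z_{nk}$, $a_{nk}$ and $I_{nk}$ are observed. We consider the estimator
\[
\wh\lambda_M=\frac{\sum_{n,k}a_{nk}I_{nk}Z_{nk}}{c_0h^2\sum_{n,k}a_{nk}^2},
\]
set to zero if the denominator vanishes.

\begin{theorem}\label{th:rate}
The optimal rate for estimating $\lambda$ is $M^{-1/2}$, in the following sense.
\begin{enumerate}[(a)]
\item The relative entropy satisfies $\mathrm{KL}(P^M_\lambda\,\|\,P^M_0)\le C\lambda^2M$. Consequently, there is $c_1>0$ such that, for every $M$ and every estimator $\bar\lambda$,
\[
\sup_{|\lambda|\le1}P^M_\lambda\big(|\bar\lambda-\lambda|\ge c_1M^{-1/2}\big)\ge\tfrac14 .
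\]
\item As $M\to\infty$, the variables $\sqrt M(\wh\lambda_M-\lambda)$ are tight, uniformly in $|\lambda|\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Extend $u$ by zero to negative times, and let $U$ be the solution with $\lambda=0$ and the same noise. Standard heat kernel estimates give, uniformly in $\lambda$,
\begin{equation}\label{eq:holder}
\|u(z)-u(z')\|_p\lesssim|z-z'|^{1/2},\qquad\|(u-U)(z)-(u-U)(z')\|_p\lesssim|z-z'| .
\end{equation}
For the second bound, note that the part of $G$ at scale $r$ contributes $O(r^{3/2})$ to $G*\partial_xA_0(u)$, by the first bound. Then sum over $r$ as in Lemma~\ref{lem:P}(b).

\medskip\noindent(a) We repeat the coupling with $A=\lambda A_0$, $\wt A=0$ and $\sigma=\wt\sigma=1$. No fixed point is needed. Near sensor $k$, let $x$ denote the displacement from $x_k$, and take even and odd parts in this variable. Define $\mu=\mu_k$ by \eqref{eq:mu}, with $b(t)=-\lambda a(u(t,x_k))$. For $\chi_1$ take a rescaled cutoff in $x$ which equals one for $|x|\le h/8$ and zero for $|x|\ge h/4$. Let $(\varphi_k)$ be a smooth partition of unity at scale $h$, where $\varphi_k$ is even, equals one for $|x|\le h/4$, and vanishes for $|x|\ge3h/4$. By \eqref{eq:holder},
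\[
|\mu|\lesssim|\lambda x|,\qquad\|\mu_x-\varphi_kb\|_p\lesssim|\lambda|(|x|/h)^{1/2},\qquad
\|\mu_t\|_p+\|\mu_{xx}\|_p\lesssim|\lambda|(|x|h)^{-1/2}.
\]
For $|x|<h/4$, define $\eta$ by the rotation in \eqref{eq:eta}, with $\alpha=(1-\mu,1+\mu)$ and $\beta=(1,1)$. Put $\eta=\xi$ elsewhere, and let $v_0=u-\sum_k\mu_ku^\od$.

By \eqref{eq:corr}, on $[0,T]$ we have $\eta-Lv_0=\sum_kS_k+f_1$. Here $S_k=m_k\cdot\dot W+\partial_xF_k$, where $m_k\cdot\dot W$ is the restriction of $\eta-\xi+\mu\xi^\od$ to $|x|<h/4$, and
\[
F_k=-\varphi_k\big[A(u)-A(u(t,x_k))\big]-\mu_xu^\od+\mu A^\ev .
\]
The function $f_1$ collects the last three terms of \eqref{eq:corr} and the terms $\varphi_k'[A(u)-A(u(t,x_k))]$. So $\|f_1\|_p\lesssim|\lambda|h^{-1/2}$. As in Step 4,
\[
|m_k|\lesssim|\lambda|h,\qquad\|F_k\|_p\lesssim|\lambda|h^{1/2},\qquad
|m_k^\ev|\lesssim\mu^2,\qquad\|F_k^\od\|_p\lesssim|\lambda x|h^{-1/2}.
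\]
Take $\rho\in(h/16,h/8]$, and put $E_k=\cP_{\{x=0\}}S_k^\ev+\cP_\emptyset S_k^\od$. This field is supported in $|x|\le7h/8$ and vanishes at every sensor. By Lemma~\ref{lem:P}(c), $LE_k=S_k-g_k$, where $g_k$ has the same support and
\[
\|g_k\|_2\lesssim|\lambda|h^{-1/2}\big(1+\log(h/|x|)\big).
\]
Hence $v=v_0+\sum_kE_k$ starts from zero, has the same records as $u$, and satisfies $Lv=\eta+g$ with $\bE\int g^2dz\lesssim\lambda^2/h$.

For a white noise $\eta$ and a predictable $g$, the entropy of the law of $\eta+g$ relative to white noise is at most $\frac12\bE\int g^2dz$; see \cite{Le}. The records of $v$ are the image of $\eta+g$ under the solution map of the linear equation. This proves the entropy bound. The lower bound follows from Pinsker's inequality, applied to $\lambda=0$ and $\lambda=2c_1M^{-1/2}$.

\medskip\noindent(b) Error terms below are in $L^p$, uniformly in $\lambda$. The equation gives
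\[
Z_{nk}=\int\psi_{nk}\,d\xi-\lambda\int A_0(u)\,\partial_x\psi_{nk}\,dz .
\]
Let $X_{nk}=-\int U\,\partial_x\psi_{nk}\,dz$, and let $I^0_{nk}$ be defined as $I_{nk}$ with $U$ in place of $u$. These Gaussian variables have sizes $h^{3/2}$ and $h^{1/2}$. The covariance of $\partial_xU$ is the periodization of $(p_{|t-t'|}-p_{t+t'})(x-x')$. Therefore $\bE[I^0_{nk}X_{nk}]=c_0h^2+O(h^3)$. Put $\zeta_{nk}=I^0_{nk}X_{nk}-\bE[I^0_{nk}X_{nk}]$. Expanding $A_0$ at $u(t_n,x_k)$ and using \eqref{eq:holder}, we get
\begin{equation}\label{eq:expand}
a_{nk}I_{nk}Z_{nk}-\lambda c_0h^2a_{nk}^2
=a_{nk}I_{nk}\int\psi_{nk}\,d\xi+\lambda a_{nk}^2\zeta_{nk}+O(h^{5/2}).
\end{equation}
There are $O(h^{-3})$ pairs $(n,k)$, so the errors sum to $O(h^{-1/2})$. The first terms on the right also sum to $O(h^{-1/2})$ in $L^2$, by It\^o's isometry and the bounded overlap of the supports.

For the middle terms, Wick's formula bounds the covariance of two variables $\zeta_{nk}$ at distance $R$ by $Ch^4(1+R/h)^{-2}$. Their sum over a parabolic cube of side $R\ge h$ is thus $O(R^2)$ in $L^2$. By hypercontractivity the same holds in $L^4$. Use nested dyadic parabolic cubes, and choose a grid point in each cube that contains one. Write $a_{nk}^2$ as a telescoping sum of the values of $a(u)^2$ at the chosen points of the cubes containing $(t_n,x_k)$. By \eqref{eq:holder}, the increments at scale $R$ are $O(R^{1/2})$. There are $O(R^{-3})$ cubes at this scale, so
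\[
\Big\|\sum_{n,k}a_{nk}^2\zeta_{nk}\Big\|_2\lesssim\sum_{h\lesssim R\le1}R^{-3}R^{1/2}R^2\lesssim h^{-1/2}.
\]
Summing \eqref{eq:expand} gives $\big\|(\wh\lambda_M-\lambda)\,h^3\sum a_{nk}^2\big\|_2\lesssim h^{1/2}$.

Finally, $\ell h^3\sum a_{nk}^2\to\int_c^T\!\int a(u)^2\,dx\,dt$ in $L^2$, uniformly in $\lambda$. The limit is almost surely positive, because $u$ is continuous and not constant. It is also continuous in probability as a function of $\lambda$. Its reciprocal is therefore tight uniformly over $[-1,1]$, and (b) follows.
\end{proof}

\appendix
\section{Appendix}

\subsection*{Proof of Proposition~\ref{prop:var}}
We work in a chart, where $\theta=1/2$. The proof of Proposition~\ref{prop:coupling} does not use the present result, so we may apply it. On the event that $y$ stays in a given relatively compact open subinterval of the state space, its law is absolutely continuous with respect to the law of the record of
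\[
Lu=\sigma(t,u)\,\xi\ \text{ on }\bR,\qquad u(0,\cdot)=0 .
\]
Here $\sigma$ is a positive extension of the volatility at the sensor, bounded with all derivatives. Convergence in probability passes to absolutely continuous measures. So it suffices to treat this equation, with a function $\Phi$ whose derivatives are bounded. Error terms below are in $L^p$, for every $p$, and we use $u(z)-u(z')=O(|z-z'|^{1/2})$.

Let $r^2$ be the mesh, and consider the increment $\delta Y$ between $z_0=(t,0)$ and $z_1=(t+r^2,0)$. Put $R=r^{3/5}$, $s=t-R^2$ and $g=G(z_1-\cdot)-G(z_0-\cdot)$. Subscripts on integrals below restrict the time variable. Direct computation gives
\begin{equation}\label{eq:g}
\int g^2\,dz=r\sqrt{2/\pi},\qquad\int_{<s}g^2\,dz\lesssim r^4R^{-3},\qquad
\int_{>s}g^2(R+|x|)^2\,dz\lesssim rR^2 .
\end{equation}
The last two bounds both equal $r^{11/5}$.

A star denotes evaluation at $(s,u(s,0))$. Put $U=G*(1_{>s}\xi)$ and $X=\int_{>s}g\,d\xi$. For $t'>s$, let $\omega(t',x)=(p_{t'-s}*u(s,\cdot))(x)-u(s,0)$, which is $\cF_s$-measurable. For $s<t'\le t+r^2$, the mild equation gives
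\[
u-u(s,0)=\omega+\sigma_*U+O(R+|x|),\qquad|\omega|+|U|=O\big((R+|x|)^{1/2}\big).
\]
Expand $\sigma$ in $u(z_1)-u(z_0)=\int g\,\sigma\,d\xi$, and use the midpoint rule for the increment of $\Phi$. With \eqref{eq:g}, this yields
\begin{gather*}
\delta Y=\Phi_*'\sigma_*X+\Theta+O(r^{11/10}),\\
\Theta=\Phi_*'(\partial_w\sigma)_*\int_{>s}g\,(\omega+\sigma_*U)\,d\xi+\Phi_*''\sigma_*X(\bar\omega+\sigma_*\bar U)=O(r^{4/5}).
\end{gather*}
A bar denotes the average of the values at $z_0$ and $z_1$. Hence
\begin{align}
\bE[(\delta Y)^4\mid\cF_s]&=\tfrac6\pi(\Phi_*'\sigma_*)^4r^2+o(r^2),\label{eq:four}\\
(\delta Y)^3&=(\Phi_*'\sigma_*X)^3+3(\Phi_*'\sigma_*X)^2\Theta+O(r^{21/10}).\label{eq:cube}
\end{align}

Let $V(t,x)=\int|x'|\,p_{|t|}(x-x')\,dx'$, with $V(0,x)=|x|$. For $t>0$ we have $\partial_tV=\frac12\partial_x^2V=p_t$. Therefore
\[
\bE[U(t',x')U(t'',x'')]=\tfrac12\big[V(t'+t''-2s,x'-x'')-V(t'-t'',x'-x'')\big].
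\]
It follows that $\bE[U(z)X]=\varphi(z)+O(r^2/R)$, where $\varphi(z)=\frac12[V(z-z_0)-V(z-z_1)]$. This function satisfies
\[
L\varphi=g,\qquad|\varphi|\lesssim r,\qquad\varphi(z_1)=-\varphi(z_0),
\]
and it tends to zero at infinity. Gaussian integration by parts gives
\[
\bE[X^3\bar U]=3\,\bE[X^2]\,\bE[X\bar U]=o(r^2),\qquad
\bE\Big[X^2\int_{>s}gU\,d\xi\Big]=2\int g^2\varphi\,dz+o(r^2).
\]
The other main terms of \eqref{eq:cube} are odd in the noise after time $s$. Thus
\begin{equation}\label{eq:three}
\bE[(\delta Y)^3\mid\cF_s]=6(\Phi_*'\sigma_*)^3(\partial_w\sigma)_*\int g^2\varphi\,dz+o(r^2).
\end{equation}

We compute the integral. We have $2g\varphi=L(\varphi^2)+\varphi_x^2$, and Duhamel's formula gives $\int gL(\varphi^2)\,dz=\varphi^2(z_1)-\varphi^2(z_0)=0$. Before time $t$ we have $g=-\varphi_{xx}$, so these times do not contribute to $\int g\varphi_x^2\,dz$. Let $\cN$ be the standard normal distribution function. Scaling and the formula for Gaussian orthant probabilities give
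\begin{align*}
6\int g^2\varphi\,dz&=3r^2\int_0^1\!\!\int_\bR p_b(x)\Big[\cN\Big(\frac x{\sqrt{1-b}}\Big)-\cN\Big(\frac x{\sqrt b}\Big)\Big]^2dx\,db\\
&=3r^2\int_0^1\Big[\frac1{12}+\frac{\arcsin b}{2\pi}-\frac{\arcsin\sqrt{b/2}}\pi\Big]db
=\Big(1-\frac3\pi\Big)r^2 .
\end{align*}
So the sums of \eqref{eq:four} and \eqref{eq:three} over the partition converge to the limits in \eqref{eq:var}.

It remains to sum the variables $(\delta Y)^j-\bE[(\delta Y)^j\mid\cF_s]$, for $j=3,4$. Each has variance $O(r^3)$. Two of them are orthogonal when their indices differ by more than $(R/r)^2+1$. The variance of the sum is therefore $O(r^{-2}(R/r)^2r^3)=O(r^{1/5})$, which tends to zero.
\qed

\subsection*{Proof of Lemma~\ref{lem:P}}
Let $\zeta$ be smooth and even in $x$, equal to one on $B(0,1/2)$, and supported in $B(0,1)$. Put $\zeta_r(t,x)=\zeta(t/r^2,x/r)$ and $G_r=(\zeta_r-\zeta_{r/2})G$. The kernel $G_r$ is smooth and supported in $B(0,r)\cap\{t\ge0\}$, and $|\partial_t^i\partial_x^jG_r|\lesssim r^{-1-2i-j}$. Mollify the indicator of $\{d_N\le3r\}$ at scale $r$ with an even kernel. This gives an even function $\chi_r$ which equals one on $\{d_N\le2r\}$, vanishes on $\{d_N\ge4r\}$, and satisfies $|\partial_x\chi_r|\lesssim1/r$. Define
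\[
\cP_NS=\sum_{r\le\rho}G_r*\big((1-\chi_r)S\big).
\]
The kernels are causal and even, so $\cP_N$ preserves predictability and parity.

Let $\psi$ be supported in $B(z,r)$, with $|\psi|\le r^{-1}$ and $|\partial_x\psi|\le r^{-2}$. The ball has area $4r^3$, so the Burkholder and Minkowski inequalities give
\begin{equation}\label{eq:test}
\|S(\psi)\|_p\lesssim[S]_r(z).
\end{equation}
Thus the term of scale $r$ has norm at most $C[S]_r(z)$. It vanishes if $r\ge d_N(z)$, because then $\chi_r=1$ on $B(z,r)$. Summing a geometric series proves (a). If $|z-z'|\le r$, the difference of the kernels at $z$ and $z'$ gains a factor $|z-z'|/r$. This proves (b).

For (c), write $L(\zeta_\rho G)=\delta_0-\kappa_\rho$, where $\delta_0$ is the Dirac mass. Then $L\cP_NS=S-g$, with
\[
g=\kappa_\rho*S+\sum_{r\le\rho}(LG_r)*(\chi_rS).
\]
The kernels $\rho^2\kappa_\rho$ and $r^2LG_r$ satisfy the same support and derivative bounds as $G_\rho$ and $G_r$. The term of scale $r$ vanishes unless $d_N(z)\le5r$. The stated bound now follows from \eqref{eq:test}. When the majorant is square integrable, the series converges in $L^2(dz;L^p(\Omega))$, so the distribution $g$ is a function.
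\qed

\end{document}
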